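\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\arcosh}{arcosh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\Hinf}{\mathcal{H}_\infty}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\step}[2]{\par\smallskip\textbf{#1.} \emph{#2}:}

\title{\bf The True Cost of Minimizing Upper Bounds\\ in Safety-Critical Online Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

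\begin{abstract}
Riccati methods for mixed $\Htwo/\Hinf$ control minimize an upper bound on the $\Htwo$ cost, and their online versions measure regret in that bound. This paper determines how much true cost is lost as a result. Three classical bounds, built from a trace, a log-determinant, and an inverse, have the same minimizer when the cost matrices are fixed. We show that they separate when the cost matrices change from round to round. The worst-case ratio of the true cost of the minimizer in hindsight to that of the best safe gain is exactly the golden ratio $\varphi=(1+\sqrt5)/2$ for the log-determinant bound. For the trace bound it is $\Theta(n)$ on plants with $n$ states, and $(\pi+o(1))\,n/\log n$ if the disturbance is scalar. For the inverse bound it is infinite. For fixed or averaged cost matrices, we show that the static Riccati gain has at most $\varphi$ times the true cost of any safe linear time-invariant controller of any order. This holds in every dimension and at every feasible attenuation level.
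\end{abstract}

\section{Introduction}

A controller that is learned on a safety-critical system must keep the effect of an adversarial input below a prescribed level. Subject to this, it should perform well under ordinary noise. For a linear system, the first requirement is a bound on an $\Hinf$ norm and the second is measured by an $\Htwo$ norm. The controller that solves this problem exactly has infinite order whenever the constraint is active \cite{megretski,malik}. It is therefore customary to replace the $\Htwo$ cost by an upper bound that can be read from a Riccati equation \cite{bh,hbm,mb}.

Ramasubramanian, Xiao, Bushnell, and Poovendran \cite{source} carried this approach to an online setting. In each round the learner commits to a state-feedback gain, and an adversary then reveals the matrices that define the output. The learner is charged the bound $\Tr(PDD^\top)$, where $P$ solves a Riccati equation, and is compared with the gain that minimizes this bound in hindsight.

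In this paper, we ask what such a guarantee says about the cost that is actually paid. \emph{If a controller has no regret in the upper bound, how far can its true $\Htwo$ cost be from that of the best safe controller?} An upper bound may be loose and still have a good minimizer, so the question is not settled by comparing values. The online setting also raises a choice that is invisible offline. For one output, three different bounds lead to the same gain \cite{mb}. Their sums over several rounds need not have the same minimizer.

\subsection{Contributions}

Let $\varphi=(1+\sqrt5)/2$, and let $n$ be the number of states.
\begin{itemize}
\item We prove that minimizing the accumulated log-determinant bound over any convex class of safe policies loses a factor of at most $\varphi$ in true cost. A family of plants with two states shows that $\varphi$ is the best possible constant.
\item We prove that the Riccati gain, which is the benchmark of the algorithm in \cite{source}, is within a factor $\varphi$ of every safe linear time-invariant (LTI) controller. In the $\Htwo$ norm this is a factor $\sqrt\varphi<1.273$. We also convert the regret of \cite{source} into a bound on the true cost.
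\item We show that minimizing the accumulated trace bound loses a factor $\Theta(n)$ in the worst case. For a scalar disturbance the factor is $(\pi+o(1))\,n/\log n$. The third bound of \cite{mb} loses an unbounded factor when $n=2$.
\end{itemize}

\subsection{Outline of Paper}

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:problem} formulates the question. Section \ref{sec:solution} states the answer and proves the upper bounds. Section \ref{sec:examples} constructs the plants that give the lower bounds. Section \ref{sec:conclusion} lists what remains open.

\section{Related Work}\label{sec:related}

Riccati upper bounds on the $\Htwo$ cost were introduced in \cite{bh}, and in \cite{hbm} for discrete time. The authors of \cite{mb} showed that one state-feedback gain minimizes three such bounds. The log-determinant bound is the entropy of the closed loop, whose minimizer is the central $\Hinf$ controller \cite{mg}. Global optimality of policy search for these objectives was studied in \cite{zhb,pai}. In all of these works, as in \cite{source}, optimality refers to the bound. Online control with a quadratic or convex cost and no $\Hinf$ constraint was studied in \cite{cohen,agarwal,simchowitz}.

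The problem with the true cost has a non-rational solution \cite{megretski}, which was characterized in the frequency domain in \cite{malik} for the full-information case. The optimal value was bounded from above in terms of the cost of any safe controller in \cite{hk}. We need a bound in the opposite direction.

The closest results that we know are those of Kaftal, Larson, and Weiss \cite{klw} and Foias and Frazho \cite{ff}. For Nehari and commutant lifting problems with optimal level $\gamma_\infty$, they show that the central solution at level $\gamma$ has at most $\gamma^2/(\gamma^2-\gamma_\infty^2)$ times the \emph{unconstrained} optimal cost. This factor diverges as the constraint becomes tight. We compare with the \emph{constrained} optimum, and obtain a factor that depends on neither the level nor the plant. We are not aware of an earlier guarantee of this kind.

Several of our tools are borrowed. Combining a first-order optimality condition with a pointwise inequality is the local smoothness method for bounding the price of anarchy \cite{rs}. The golden ratio arises in that literature from a different inequality \cite{aae}. Lemma \ref{lem:value} uses a harmonic majorant in the manner of sharp inequalities for conjugate functions \cite{davis}. Our examples use Parrott's completion problem \cite{parrott} and the classical inverse Chebyshev filter.

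\section{Preliminaries and Problem Formulation}\label{sec:problem}

For a matrix $X$, we write $\|X\|$, $\|X\|_F$, and $X^*$ for its operator norm, Frobenius norm, and conjugate transpose. Transfer matrices are functions of the unit delay $\zeta$, so $\Hinf$ consists of the bounded analytic functions on the unit disk. An integral without limits is a mean over the unit circle, and $\|G\|_2^2=\int\|G\|_F^2$. The plant is
\begin{equation}
x_{k+1}=Ax_k+Bu_k+Dw_k,\qquad x_k\in\mathbb R^n,\quad w_k\in\mathbb R^p .
\end{equation}
In round $t=1,\dots,T$, the adversary reveals an output $z=C_tx+E_tu$. Following \cite{source}, a controller is assessed in round $t$ through the time-invariant closed loop with this output.

\begin{assumption}
$E_t^\top C_t=0$ for all $t$, and we write $Q_t=C_t^\top C_t\ge0$, $R_t=E_t^\top E_t\ge0$. The attenuation level is $\gamma=1$. Any other level reduces to this one on dividing the outputs by $\gamma$.
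\end{assumption}

\begin{definition}[Valid Policies]
A policy is a pair $\Phi=(\Phi_x,\Phi_u)$ of $\Hinf$ matrices with real coefficients such that $\Phi_u(0)=0$ and $\Phi_x=\zeta(A\Phi_x+B\Phi_u+D)$. Its closed loop in round $t$ is $G_t(\Phi)=C_t\Phi_x+E_t\Phi_u$. It is valid if $\|G_t(\Phi)\|_\infty<1$ for every $t$.
\end{definition}

Here $\Phi_x$ and $\Phi_u$ are the maps from $w$ to $x$ and $u$. Every stabilizing LTI state feedback, with or without memory, gives a policy. So does every disturbance action controller \cite{agarwal}. We identify a stabilizing gain $u=-Kx$ with the policy $\Phi_x=\zeta(I-\zeta A_K)^{-1}D$, $\Phi_u=-K\Phi_x$, where $A_K=A-BK$. Let $\cV$ be the set of valid policies, which is convex, and let $\cK\subset\cV$ be the set of valid gains.

We use two standard facts. First, if $\|G\|_\infty<1$, then $I-G^*G=M^*M$ on the circle for a square matrix $M$ with $M,M^{-1}\in\Hinf$ \cite{wm}. We set $\Pi(G)=M(0)^*M(0)$. Second, suppose that this $G$ is the closed loop of a stabilizing gain $K$ with cost matrices $Q,R$. By the bounded real lemma \cite{zdg}, there is a unique $P\ge0$ such that $I-D^\top PD>0$,
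\begin{equation}\label{eq:ric}
P=A_K^\top\tilde PA_K+Q+K^\top RK,\qquad \tilde P:=P+PD(I-D^\top PD)^{-1}D^\top P,
\end{equation}
and $A_K+DW$ is stable, where $W:=(I-D^\top PD)^{-1}D^\top PA_K$. The next lemma collects well-known consequences.

\begin{lemma}\label{lem:basic}
Let $\|G\|_\infty<1$ and $\Pi=\Pi(G)$. Then $\log\det\Pi=\int\log\det(I-G^*G)$, and
\begin{equation}\label{eq:szego}
v^*\Pi v=\min\Big\{\int f^*(I-G^*G)f:\ f\in\Htwo,\ f(0)=v\Big\}.
\end{equation}
If $G$ is the closed loop of a gain $K$, then $\Pi=I-D^\top PD$, and we may take
\begin{equation}\label{eq:factor}
M=\Pi^{1/2}(I-W\Phi_x),\qquad \det M=\det\Pi^{1/2}\,\frac{\det(I-\zeta(A_K+DW))}{\det(I-\zeta A_K)} .
\end{equation}
\end{lemma}

\begin{proof}
The first claim is the mean value property of $\log|\det M|$. The integral in \eqref{eq:szego} is $\|Mf\|_2^2\ge\|M(0)v\|^2$, with equality at $f=M^{-1}M(0)v$.

For the rest, let $\Pi$ stand for $I-D^\top PD$. For complex vectors $x,u,w$, put $y=Ax+Bu$ and $x_+=y+Dw$. Completing the square in $w$ gives
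\begin{equation}\label{eq:square}
\|w\|^2-x_+^*Px_+=\|\Pi^{1/2}w-\Pi^{-1/2}D^\top Py\|^2-y^*\tilde Py .
\end{equation}
Take $|\zeta|=1$, $x=\Phi_x(\zeta)w$, and $u=-Kx$. Then $x_+=x/\zeta$, and $y^*\tilde Py=x^*Px-\|Gw\|^2$ by \eqref{eq:ric}. Hence $I-G^*G=M^*M$ for the matrix $M$ in \eqref{eq:factor}. The formula for $\det M$ is Sylvester's identity. It shows that $M^{-1}\in\Hinf$, and $M(0)=\Pi^{1/2}$.
\end{proof}

The three bounds of \cite{mb}, listed also in \cite{zhb}, can now be written for any policy:
\begin{equation}
J(G)=\Tr(I-\Pi),\qquad L(G)=-\log\det\Pi,\qquad U(G)=\Tr(\Pi^{-1}-I).
\end{equation}
We call them the trace, log-determinant, and inverse bounds. For a gain, $J=\Tr(PDD^\top)$ is the cost used in \cite{source}. Constant functions $f$ in \eqref{eq:szego} and the inequalities $1-s\le-\log s\le 1/s-1$ give
\[
\|G\|_2^2\le J(G)\le L(G)\le U(G).
\]
The \emph{true cost} of a policy is $H(\Phi)=\sum_{t}\|G_t(\Phi)\|_2^2$. For $S\in\{J,L,U\}$, its accumulated bound is $S(\Phi)=\sum_tS(G_t(\Phi))$.

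\begin{problem}
For $S\in\{J,L,U\}$, determine
\[
\Gamma_S(n):=\sup\ \limsup_{i\to\infty}\frac{H(\Phi_i)}{\inf_{K\in\cK}H(K)} .
\]
The supremum is over all plants with $n$ states and all finite sequences of outputs for which the denominator is finite and positive, and over all $\Phi_i\in\cV$ with $S(\Phi_i)\to\inf_\cV S$. We write $\Gamma^1_S(n)$ when the plants are restricted to $p=1$.
\end{problem}

Sequences appear only because the infimum over $\cV$ need not be attained.

\section{Solution Method}\label{sec:solution}

\begin{theorem}\label{thm:main}
For $n\ge2$:
\begin{enumerate}
\item $\Gamma_L(n)=\Gamma_L^1(n)=\varphi$.
\item $\lfloor n/3\rfloor\le\Gamma_J(n)\le4n+1$.
\item $\Gamma^1_J(n)=(\pi+o(1))\,n/\log n$ as $n\to\infty$.
\item $\Gamma_U(n)=\Gamma^1_U(n)=\infty$.
\end{enumerate}
\end{theorem}

We begin with an inequality for two matrix contractions. It involves the derivative of the log-determinant and not its value, and so it remains useful arbitrarily close to the boundary of the safe set. Integrating it gives the guarantee for $L$. We then show that the derivative term integrates to zero at the Riccati gain, which gives the guarantee for the benchmark of \cite{source}. For the trace bound, we first estimate how large $L$ can be for a system of order $n$ with a small $\Htwo$ norm. We then use this estimate to control the minimizers of $J$.

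\subsection{A Matrix Inequality}

For $\|X\|\le1$, let $\ell(X)=-\log\det(I-X^*X)=\sum_{j\ge1}\Tr(X^*X)^j/j\in[0,\infty]$, so that $L(G)=\int\ell(G)$. Each term of the series is a multiple of a power of a Schatten norm. Hence $\ell(X)-\|X\|_F^2$ is convex. For $\|X\|<1$, the derivative of $\ell$ in the direction $\Delta$ is
\[
\ell'(X)[\Delta]=2\re\Tr\big[(I-X^*X)^{-1}X^*\Delta\big].
\]

\begin{lemma}\label{lem:golden}
If $X,Y$ are complex matrices of the same size with $\|X\|<1$ and $\|Y\|\le1$, then
\begin{equation}\label{eq:golden}
\|X\|_F^2+\varphi^{-1}\ell'(X)[Y-X]\le\varphi\|Y\|_F^2 .
\end{equation}
\end{lemma}

\begin{proof}
Multiplying both matrices by the same unitary matrices on the left and right, we may assume that $X$ is diagonal with entries $a_i\in[0,1)$. Let $b_i=\re Y_{ii}$. Then $b_i\le1$, $\sum b_i^2\le\|Y\|_F^2$, and $\ell'(X)[Y-X]=\sum 2a_i(b_i-a_i)/(1-a_i^2)$. It is enough to show that, for $0\le a<1$ and $b\le1$, the quantity
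\[
\varphi^2b^2-\varphi a^2-\frac{2a(b-a)}{1-a^2}=\Big(\varphi b-\frac a\varphi\Big)^2-\frac{2a^3(b-a)}{1-a^2}
\]
is nonnegative. The equality uses $2-\varphi=\varphi^{-2}$. The claim is clear if $b\le a$. If $a<b\le1$, then $\varphi b-a/\varphi\ge(\varphi-\varphi^{-1})a=a$, while $2a^3(b-a)/(1-a^2)\le2a^3/(1+a)\le a^2$.
\end{proof}

\subsection{Minimizers of the Log-Determinant Bound}

\begin{theorem}\label{thm:logdet}
Let $\cC\subset\cV$ be convex. Then every $\Phi\in\cC$ satisfies
\[
\sqrt{H(\Phi)}\le\sqrt{\varphi\,\inf\nolimits_\cC H}+\sqrt{L(\Phi)-\inf\nolimits_\cC L}.
\]
In particular, $\Gamma_L(n)\le\varphi$.
\end{theorem}

\begin{proof}
Let $\mathcal G$ be the convex set of functions $\diag(G_1(\Phi),\dots,G_T(\Phi))$ with $\Phi\in\cC$. For such a function $Y$, the true cost is $\|Y\|_2^2$ and the accumulated bound is $L(Y)=\int\ell(Y)$. Put $L_0=\inf_\cC L$. We construct a minimizer in the closure of $\mathcal G$, derive its optimality condition, and apply Lemma \ref{lem:golden}.

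\step{A}{A Limiting Minimizer}
Let $X_i\in\mathcal G$ with $L(X_i)\to L_0$. Convexity of $\ell-\|\cdot\|_F^2$ gives
\[
L_0\le L\Big(\frac{X_i+X_j}2\Big)\le\frac{L(X_i)+L(X_j)}2-\frac14\|X_i-X_j\|_2^2 .
\]
So $X_i$ converges in mean square, and almost everywhere along a subsequence, to some $X$. By Fatou's lemma $L(X)\le L_0$. In particular, $\|X\|<1$ almost everywhere.

Fix $Y\in\mathcal G$ and $0<\theta\le1$. The functions $(1-\theta)X_i+\theta Y$ lie in $\mathcal G$ and have norm at most $1-\theta(1-\|Y\|_\infty)<1$. Bounded convergence gives $L((1-\theta)X+\theta Y)\ge L_0$. Using convexity and letting $\theta\downarrow0$, we conclude that $L(X)=L_0$.

\step{B}{Optimality Condition}
By step A, the quotients $[\ell(X+\theta(Y-X))-\ell(X)]/\theta$ have nonnegative integrals. They are at most $\ell(Y)$, and they decrease to $\ell'(X)[Y-X]$ as $\theta\downarrow0$. By monotone convergence, $\int\ell'(X)[Y-X]\ge0$ for every $Y\in\mathcal G$.

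\step{C}{True Cost}
Integrating \eqref{eq:golden} gives $\|X\|_2^2\le\varphi\inf_\cC H$. Integrating $\ell(Y)\ge\ell(X)+\ell'(X)[Y-X]+\|Y-X\|_F^2$ gives $\|Y-X\|_2^2\le L(Y)-L_0$. The triangle inequality completes the proof.
\end{proof}

The proof uses only that the closed loops form a convex set. It therefore applies equally to output feedback and to policies with a fixed finite memory of the disturbance.

Lemma \ref{lem:golden} also bounds the cost paid during learning. Suppose the learner plays $\Phi_t$ in round $t$, and $X_t=G_t(\Phi_t)$ satisfies $\|X_t\|_\infty<1$. Integrating and summing \eqref{eq:golden} gives, for every $\Phi\in\cV$,
\begin{equation}
\sum_{t=1}^T\|X_t\|_2^2\le\varphi H(\Phi)+\varphi^{-1}\sum_{t=1}^T\int\ell'(X_t)[X_t-G_t(\Phi)].
\end{equation}
The last sum is the linearized regret in $L$, which is the quantity that online gradient methods control \cite{zinkevich}.

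\subsection{The Riccati Gain and Its Regret}

The algorithm of \cite{source} works with the averages $\bar Q=\frac1T\sum_tQ_t$ and $\bar R=\frac1T\sum_tR_t$. Let $\bar G(\Phi)$ be the closed loop for the output $(\bar Q^{1/2}x,\bar R^{1/2}u)$. Then $\bar G^*\bar G=\frac1T\sum_tG_t^*G_t$. Hence $H(\Phi)=T\|\bar G(\Phi)\|_2^2$, and
\[
H_\star:=\inf\{H(\Phi):\|\bar G(\Phi)\|_\infty\le1\}\le\inf\nolimits_\cV H .
\]

\begin{definition}[Riccati Gain]
A stabilizing gain $K_\star$ is a Riccati gain if $\|\bar G(K_\star)\|_\infty<1$ and the solution $P$ of \eqref{eq:ric} for $K_\star,\bar Q,\bar R$ satisfies $(\bar R+B^\top\tilde PB)K_\star=B^\top\tilde PA$.
\end{definition}

This is the fixed point of the update in \cite{source}. It exists, for example, if $\bar Q,\bar R>0$ and $\cK\neq\emptyset$ \cite{bb,zhb}. Its attenuation guarantee concerns the averaged output. The case $T=1$ is the classical offline problem.

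\begin{theorem}\label{thm:riccati}
A Riccati gain satisfies $H(K_\star)\le\varphi H_\star$. Further, let $\|\bar G(\Phi)\|_\infty<1$, $r=J(\bar G(\Phi))-J(\bar G(K_\star))$, and $\lambda=\lambda_{\min}(I-D^\top PD)$. Then $r\ge0$ and
\begin{equation}\label{eq:transfer}
\sqrt{H(\Phi)/T}\le\sqrt{\varphi H_\star/T}+\sqrt{r/\lambda}.
\end{equation}
\end{theorem}

When $\Phi$ is the final gain $K_T$ of the learner, $r$ is the regret $R(T)$ analyzed in \cite{source}.

\begin{proof}
Write $X=\bar G(K_\star)$, and let $\Pi$ and $M$ be as in \eqref{eq:factor}. For any policy $\Phi$, write $Y=\bar G(\Phi)$.

\step{A}{An Orthogonality Relation}
The form $x^*\bar Qx+u^*\bar Ru+y^*\tilde Py$ is stationary in $u$ at $u=-K_\star x$, where its value is $x^*Px$. Substituting this in \eqref{eq:square} gives an identity of Hermitian forms in $(x,u,w)$:
\begin{multline*}
\|w\|^2-x^*\bar Qx-u^*\bar Ru+x^*Px-x_+^*Px_+\\
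=\|\Pi^{1/2}w-\Pi^{-1/2}D^\top Py\|^2-(u+K_\star x)^*(\bar R+B^\top\tilde PB)(u+K_\star x).
\end{multline*}
Evaluate the associated sesquilinear forms on the responses of $K_\star$ and of $\Phi$ at a point $\zeta$ of the circle. Both responses have $x_+=x/\zeta$, so the two terms in $P$ on the left cancel. The last term vanishes because $u+K_\star x=0$ in the first response. We obtain
\[
I-X^*Y=M^*M_\Phi,\qquad M_\Phi:=\Pi^{1/2}-\Pi^{-1/2}D^\top P(A\Phi_x+B\Phi_u).
\]
Subtracting this from $I-X^*X=M^*M$ gives
\begin{equation}\label{eq:orth}
X^*(Y-X)=M^*N,\qquad N:=M-M_\Phi\in\Hinf,\quad N(0)=0 .
\end{equation}

\step{B}{Cost of $K_\star$}
By \eqref{eq:orth}, $\int\ell'(X)[Y-X]=2\re\int\Tr(M^{-1}N)=0$. If $\|Y\|_\infty\le1$, Lemma \ref{lem:golden} now gives $\|X\|_2^2\le\varphi\|Y\|_2^2$.

\step{C}{Regret}
Let $\|Y\|_\infty<1$ and $\Omega=M^{-1}\Pi^{1/2}$. Since $\Omega(0)=I$, its columns may be used in \eqref{eq:szego}. With \eqref{eq:orth}, this gives
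\[
\Tr\Pi(Y)\le\int\Tr\,\Omega^*(I-Y^*Y)\Omega=\Tr\Pi-2\re\int\Tr(\Pi^{1/2}N\Omega)-\|(Y-X)\Omega\|_2^2 .
\]
The middle term is zero because $N(0)=0$. Also $\Omega\Omega^*\ge\lambda(M^*M)^{-1}\ge\lambda I$. Therefore $r\ge\lambda\|Y-X\|_2^2$, and \eqref{eq:transfer} follows from step B.
\end{proof}

\subsection{Size of the Bounds for a Static Gain}

For $0\le\sigma<1$, define $\omega_n(\sigma)=2n\artanh(\sin\frac{\pi\sigma}2)+\tan\frac{\pi\sigma}2$. This function is increasing and convex, and $\omega_n(0)=0$.

\begin{lemma}\label{lem:value}
Let $G$ be the closed loop of a stabilizing gain with $\|G\|_\infty<1$, and let $\sigma=\|G\|_2^2$. If $\sigma<1$, then $L(G)\le\omega_n(\sigma)$. In all cases, $J(G)\le(4n+1)\sigma$.
\end{lemma}

\begin{proof}
Assume $0<\sigma<1$. On the circle, let $g=1-\det(I-G^*G)$. This function is real-analytic, with $0\le g<1$ and $g\le\|G\|_F^2$. So $\mu:=\int g$ lies in $(0,\sigma]$. Let $\psi$ be analytic on the closed disk with $\re\psi=g$ on the circle and $\psi(0)=\mu$. It maps the open disk into the strip $0<\re s<1$. Put $F=\cos(\pi\psi/2)=\sum_jF_j\zeta^j$. We bound
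\[
\mathcal I:=\int-\log(1-g)\,\re F
\]
from both sides.

\step{A}{Upper Bound}
For $0\le s<1$ we have $\cos(\pi s/2)\le\frac\pi2(1-s)$. Comparing derivatives then gives $-\log(1-s)\le\tan(\pi s/2)$. Since $\re F=\cos(\pi g/2)\cosh(\pi\im\psi/2)\ge0$ on the circle,
\[
\mathcal I\le\int\re\sin(\pi\psi/2)=\sin(\pi\mu/2).
\]

\step{B}{Lower Bound}
Let $\lambda_j$ and $\nu_j$ be the eigenvalues of $A_K+DW$ and $A_K$. By \eqref{eq:factor},
\[
-\log(1-g)=L(G)-\sum_{j=1}^n\log|1-\lambda_j\zeta|^2+\sum_{j=1}^n\log|1-\nu_j\zeta|^2 .
\]
Let $v(\zeta)=\re\sum_{j\ge1}F_j\zeta^j/j$. For $|\lambda|<1$, expanding the logarithm gives $\int\log|1-\lambda\zeta|^2\re F=-v(\bar\lambda)$. The function $v$ is harmonic, and $\frac{d}{d\theta}v(e^{i\theta})=-\im F(e^{i\theta})$. Its oscillation on the disk is at most half of its total variation on the circle, that is, at most $\pi\int|\im F|$. Hence
\[
\mathcal I\ge L(G)\cos(\pi\mu/2)-n\pi\int|\im F| .
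\]

\step{C}{A Harmonic Majorant}
The function $\im\cos(\pi s/2)$ is harmonic in the strip. It vanishes on $\re s=0$ and equals $-\sinh(\pi y/2)$ at $s=1+iy$. It is $O(e^{\pi|\im s|/2})$, so by the Phragm\'en--Lindel\"of principle it is the Poisson integral of these boundary values. Its modulus is thus at most the Poisson integral of their moduli. Composing this majorant with $\psi$ and using the mean value property,
\[
\int|\im F|\le\int_{-\infty}^\infty\frac{\sin(\pi\mu)\,|\sinh(\pi y/2)|}{2(\cosh\pi y+\cos\pi\mu)}\,dy=\frac2\pi\cos\frac{\pi\mu}2\,\artanh\Big(\sin\frac{\pi\mu}2\Big).
\]
The integral is evaluated by substituting $\cosh(\pi y/2)$ for the variable. Steps A--C give $L(G)\le\omega_n(\mu)\le\omega_n(\sigma)$.

\step{D}{The Trace Bound}
If $\sigma\le1/4$, convexity gives $J\le L\le4\omega_n(1/4)\sigma\le(3.3n+1.7)\sigma\le(4n+1)\sigma$. For any $\sigma>1/4$, we have $J=\Tr(D^\top PD)\le n\le4n\sigma$, because $D^\top PD<I$ has rank at most $n$.
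\end{proof}

\subsection{Minimizers of the Trace Bound}

\begin{theorem}\label{thm:trace}
$\Gamma_J(n)\le4n+1$, and $\Gamma^1_J(n)\le(\pi+o(1))\,n/\log n$.
\end{theorem}

\begin{proof}
Let $\Phi\in\cV$, $r=J(\Phi)-\inf_\cV J$, and $K\in\cK$. By Lemma \ref{lem:value},
\[
H(\Phi)\le J(\Phi)\le J(K)+r\le(4n+1)H(K)+r,
\]
which proves the first claim. Now let $p=1$, so that $\Pi=e^{-L}=1-J$ is a number. We compare $\Phi$ with the midpoint of $\Phi$ and $K$.

\step{A}{One Round}
Fix $t$, and let $X=G_t(\Phi)$, $Y=G_t(K)$, and $Z=(X+Y)/2$. On the circle put $a=\|X\|^2$ and $b=\|Y\|^2$. Let
\[
h_t=\int a\le1,\qquad\sigma_t=\int b,\qquad e_t=\Pi(Z)-\Pi(X)+2\sigma_t .
\]
Since $\|Z\|^2\le(a+b)/2$, formula \eqref{eq:szego} gives $\Pi(Z)\ge(\Pi(X)+\Pi(Y))/2$. Hence $\Pi(Y)-\Pi(X)\le2e_t$. Next,
\[
\frac{1-\|Z\|^2}{1-a}\ge\frac12+\frac{(1-b)(1+a)}2=1+y,\qquad y:=\frac{a-ab-b}2 .
\]
Here $|y|\le1/2$, and the positive and negative parts of $y$ satisfy $y_+\ge a/2-b$ and $y_-\le b/2$. So $\log(1+y)\ge\frac23y_+-2y_-\ge a/3-2b$. Integrating, $\Pi(Z)\ge\Pi(X)(1+h_t/3-2\sigma_t)$, and therefore $0\le\Pi(X)h_t\le3e_t$. The two estimates together give
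\begin{equation}\label{eq:oneround}
\Pi(Y)h_t\le5e_t .
\end{equation}

\step{B}{Summation}
The midpoint is valid, so $\sum_te_t\le r+2H(K)$. Let $\Lambda=n/\log^2n>1$, and define $s_n\in(0,1)$ by $\omega_n(s_n)=\log\Lambda$. If $\sigma_t\le s_n$, then $\Pi(Y)\ge1/\Lambda$ by Lemma \ref{lem:value}, and \eqref{eq:oneround} gives $h_t\le5\Lambda e_t$. Otherwise $h_t\le1\le\sigma_t/s_n$. Thus
\[
H(\Phi)\le(1/s_n+10\Lambda)H(K)+5\Lambda r .
\]
Since $\omega_n(s)\ge\pi ns$, we have $s_n\to0$. Since $\omega_n(s)=\pi(n+\frac12)s\,(1+O(s^2))$ uniformly in $n$, we get $1/s_n=(\pi+o(1))\,n/\log n$. Finally, $\Lambda=o(n/\log n)$.
\end{proof}

\section{Evaluation on Worst-Case Plants}\label{sec:examples}

We now prove the lower bounds in Theorem \ref{thm:main}. Superscripts on $x$, $w$, and $\xi$ denote coordinates. A plant can be padded with states that remain zero, so a lower bound for one value of $n$ holds for all larger values.

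\subsection{One Tight Round and Many Cheap Rounds}

\begin{proposition}
$\Gamma_L^1(2)\ge\varphi$ and $\Gamma_U^1(2)=\infty$.
\end{proposition}

\begin{proof}
Let $N$ be a large integer, $\beta=1/(2\varphi^3)$, and
\[
x^1_{k+1}=w_k,\qquad x^2_{k+1}=x^1_k-u_k/N .
\]
The output is $z=\frac N{N-1}x^2$ in round $1$, and $z=\sqrt{\beta/N}\,u$ in rounds $2,\dots,N+1$. A policy is given by $\Phi_u=\zeta s$ with $s\in\Hinf$, and
\[
G_1=\zeta^2\,\frac{N-s}{N-1},\qquad G_t=\zeta\sqrt{\beta/N}\,s\quad(t\ge2).
\]
Replacing $s$ by its mean preserves validity. By Jensen's inequality, it does not increase any $L(G_t)$ or $U(G_t)=e^{L(G_t)}-1$. So it is enough to minimize over real constants $s$, which are the gains $u=sx^1$. These are valid for $1<s<\sqrt{N/\beta}$, where
\[
\Pi(G_1)=\frac{(s-1)(2N-1-s)}{(N-1)^2},\qquad\Pi(G_t)=1-\frac{\beta s^2}N,\qquad H=\frac{(N-s)^2}{(N-1)^2}+\beta s^2 .
\]
Letting $s\downarrow1$ shows that $\inf_\cK H\le1+\beta$. Both $L$ and $U$ are convex in $s$ and diverge at the ends of the interval.

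For fixed $s>1$ and $N\to\infty$, we have $dL/ds\to2\beta s-1/(s-1)$. This limit is increasing and vanishes at $s=\varphi^2$. So the minimizer of $L$ tends to $\varphi^2$, and its true cost tends to $1+\varphi/2=\varphi(1+\beta)$.

For fixed $s>1$, we also have $dU/ds=-(1+o(1))N/(2(s-1)^2)$. So the minimizer of $U$ tends to infinity, and so does its true cost.
\end{proof}

\subsection{A Round in Which the Trace Bound Saturates}

The trace bound never exceeds $p$ in a round. If an uncontrolled part of the output already brings it close to $p$, the bound hardly responds to the rest of the output. The next lemma turns this observation into a plant.

\begin{lemma}\label{lem:gadget}
Let $G_0\ne0$ be a real stable system with $d$ states, $p$ inputs, $G_0(0)=0$, and $\|G_0\|_\infty<1$. Let $\eta=\Tr\Pi(G_0)$ and $0<\rho<1$. There is a plant with $d+2p$ states, $p$ disturbance inputs, and two rounds such that $\inf_\cK H\le\|G_0\|_2^2+\rho p$, while every minimizing sequence of $J$, over $\cV$ or over $\cK$, eventually has $H\ge p-\sqrt{8p\eta/\rho}$.
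\end{lemma}

\begin{proof}
Let $\xi$ be the state of $G_0$ and $z^0$ its output. Let $\Pi,W,M$ be given by Lemma \ref{lem:basic} for this uncontrolled system. Add the states
\[
y_{k+1}=\Pi^{1/2}(w_k-W\xi_k),\qquad e_{k+1}=y_k-u_k .
\]
The output is $(z^0,e)$ in round $1$ and $\sqrt\rho\,u$ in round $2$. Then
\[
G_1=\begin{bmatrix}G_0\\ \zeta(\zeta M-\Phi_u)\end{bmatrix},\qquad G_2=\sqrt\rho\,\Phi_u .
\]
For $0<q\le1$, the gain $u=qy$ is stabilizing. It is valid because $I-G_1^*G_1=(1-(1-q)^2)M^*M$ and $\|G_2\|_\infty\le q\sqrt\rho$. The choice $q=1$ gives the bound on $\inf_\cK H$. By \eqref{eq:szego}, $J(G_2)\le p\|G_2\|_\infty^2$, so letting $q\downarrow0$ gives $\inf_\cV J\le\inf_\cK J\le p$.

A minimizing sequence thus eventually has $J\le p+\eta$. For every valid policy, \eqref{eq:szego} gives $J(G_1)\ge J(G_0)=p-\eta$, and $J(G_2)\ge\rho\|\Phi_u\|_2^2$. Hence $\|\Phi_u\|_2^2\le2\eta/\rho$. Since $\|G_0\|_2^2+\|M\|_2^2=p$, we get $H\ge\|G_1\|_2^2\ge p-2\sqrt p\,\|\Phi_u\|_2$.
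\end{proof}

\begin{proposition}
$\Gamma_J(n)\ge\lfloor n/3\rfloor$, and $\Gamma_J^1(n)\ge(\pi-o(1))\,n/\log n$.
\end{proposition}

\begin{proof}
We apply Lemma \ref{lem:gadget} to two systems for which $\eta$ is small.

\step{A}{Many Disturbance Inputs}
Let $p=\lfloor n/3\rfloor\ge1$, $0<\epsilon<1$, and $b_j=\sqrt{(1-\epsilon)\epsilon^{j-1}}$. The row $G_0=(b_1\zeta,\dots,b_p\zeta^p)$ is realized by a shift register with $p$ states. It has $\|G_0\|_\infty^2=\|G_0\|_2^2=1-\epsilon^p$. In \eqref{eq:szego}, take the vector $f$ with entries $f_i=(b_i/b_j)\zeta^{j-i}$ for $i\le j$ and $f_i=0$ for $i>j$. This gives
\[
\Pi(G_0)_{jj}\le\frac{(1-\epsilon^j)-(1-\epsilon^j)^2}{b_j^2}\le\frac\epsilon{1-\epsilon}.
\]
So $\eta\le p\epsilon/(1-\epsilon)$. Taking $\rho=\sqrt\epsilon$ and $\epsilon\downarrow0$ gives $\Gamma_J(n)\ge p$.

\step{B}{One Disturbance Input}
Let $n$ be large, $N=n-3$, and $\alpha=(\log n)/N$. With $\mathsf T_N$ the Chebyshev polynomial of degree $N$, put
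\[
g(\theta)=\frac1n\,\mathsf T_N\Big(\tan\frac\alpha2\,\cot\frac\theta2\Big)^2 .
\]
After multiplying its numerator and denominator by $\sin^{2N}(\theta/2)$, the function $g/(1+g)$ is a ratio of nonnegative cosine polynomials of degree at most $N$, with a positive denominator. For $0<\tau<1$, the Fej\'er--Riesz theorem and one additional delay give a real stable $G_0$ with at most $N+1$ states, $G_0(0)=0$, and $|G_0(e^{i\theta})|^2=\tau g/(1+g)$.

For $\alpha\le|\theta|\le\pi$ we have $g\le1/n$, so $\|G_0\|_2^2\le\alpha/\pi+1/n$. For $0<\theta<\alpha$, the argument of $\mathsf T_N$ is at least $\alpha/\theta$, so $\log g\ge2N\arcosh(\alpha/\theta)-\log(4n)$. Since $\int_0^1\arcosh(1/s)\,ds=\pi/2$, monotone convergence gives
\[
\lim_{\tau\uparrow1}L(G_0)=\int\log(1+g)\ge\frac\alpha\pi\big(\pi N-\log(4n)\big)=\log n-o(1).
\]
We may therefore choose $\tau$ with $\eta\le2/n$. Take $\rho=\sqrt{\log n}/n$. The plant of Lemma \ref{lem:gadget} has at most $n$ states and $\inf_\cK H\le(1+o(1))\log n/(\pi n)$, while minimizing $J$ leads to $H\ge1-o(1)$.
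\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\subsection{A Single Output}

The example that attains $\varphi$ uses two different outputs. The next one shows that a constant loss remains in the offline problem.

\begin{proposition}
The factor $\varphi$ in Theorem \ref{thm:riccati} cannot be replaced by a number below $\varphi^2/2=1.309\ldots$, even if $T=1$ and the comparison is with static gains.
\end{proposition}

\begin{proof}
Let $0<a<1$, $c=1/\varphi$, and $b=\sqrt{c(1-a^2)}$. Consider
\[
x^1_{k+1}=w^1_k,\qquad x^2_{k+1}=bx^1_k+aw^2_k,\qquad x^3_{k+1}=u_k+bw^2_k,\qquad z=(x^2,x^3).
\]
Under $u=sx^1$, the map from $(w^2,w^1)$ to $z$ is $X\diag(\zeta,\zeta^2)$, where $X=\left[\begin{smallmatrix}a&b\\ b&s\end{smallmatrix}\right]$. The conditions $I\pm X>0$ show that this gain is valid exactly when $|s+ac|<1-c$. Its true cost is $a^2+2b^2+s^2$.

The Riccati gain is $s=-ac$, with $P=\diag(c,1,1)$. Indeed, $I-D^\top PD=(1-c)\diag(1,1-a^2)>0$. With $v=(a,b)^\top$, we have $y^\top\tilde Py=(bx^1,u)(I-vv^\top)^{-1}(bx^1,u)^\top$. This is least at $u=-acx^1$, where it equals $c(x^1)^2$. Also $A_K+DW$ is nilpotent. Comparing with $s\uparrow1-c-ac$ and letting $a\uparrow1$, the ratio of true costs tends to $(1+c^2)/(1+(2c-1)^2)=\varphi^2/2$.
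\end{proof}

\section{Conclusion}\label{sec:conclusion}

This paper determined the true cost of optimizing an upper bound under an $\Hinf$ safety constraint. For fixed or averaged cost matrices, the Riccati gain is within the golden ratio of the best safe LTI controller, and small regret against this gain implies nearly the same guarantee. When bounds from different rounds are added, the choice of bound matters. The log-determinant bound loses exactly the golden ratio in the worst case. The trace bound loses a factor that grows with the number of states, and the inverse bound has no guarantee.

Two questions remain open. For a single output, we have shown only that the best constant lies between $\varphi^2/2$ and $\varphi$. Also, Theorem \ref{thm:logdet} needs a convex class of policies, so it does not cover minimization of $L$ over static gains alone when the outputs vary.

\end{document}
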